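# Exceptional parameters in the law of the iterated logarithm for extreme values of regenerative processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a regenerative process has cycles of finite mean length and a cycle maximum with an exponential tail, then its running maximum obeys a law of the iterated logarithm and a law of the triple logarithm. We ask whether these laws hold simultaneously in a family of processes built from one input. For families with common cycles of finite mean, under tail and decorrelation bounds on the cycle maxima, the triple logarithm law holds at every parameter, whereas the iterated logarithm law fails on a dense set. We determine the dimension spectrum of this set and give an exact integral test. For a $GI/G/1$ queue run at an interval of speeds, under a Cramér condition, the iterated logarithm constant takes precisely the values $a\in[1,3/2]$, on sets of Hausdorff dimension $3-2a$. If the load is varied by thinning the arrivals instead, the range is $[1,2]$ and the dimension is $2-a$.

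## 1 Introduction and main results

The largest delay in a queue is usually studied by cutting the trajectory into regeneration cycles, which leads to maxima of independent identically distributed (i.i.d.) variables; see [9] and the survey [1]. For exponential tails, the almost sure (a.s.) fluctuations have order $L_2(t)=\log\log t$ upwards and $L_3(t)=\log\log\log t$ downwards. This goes back to Glasserman and Kou [7], and Marynych and Matsak [15] treated a much wider class of tails. By Corollary 1 in [15], the maximum $\bar W_n$ of the first $n$ waiting times in a stable $GI/G/1$ queue with Cramér exponent $\gamma$ satisfies
$$
\limsup_{n\to\infty}\frac{\gamma\bar W_n-\log n}{L_2(n)}=1,\qquad \liminf_{n\to\infty}\frac{\gamma\bar W_n-\log n}{L_3(n)}=-1\quad\text{a.s.}\tag{1}
$$
Further a.s. results for queues appear in [5, 16]. Exact criteria for the lower envelope are known for i.i.d. sequences [13] and for some dynamical systems [8].

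These results concern one process at a time. A given stream of customers, however, can be served at any speed, and the null set in (1) depends on the speed. Do the two laws hold for all speeds at once? To our knowledge, this question has not been considered. Under a slightly stronger moment assumption, we show that the second law does and the first does not. The upper limit in (1) equals $1$ for Lebesgue almost every speed, but equals $3/2$ on a residual set of speeds.

The closest earlier result that we know is due to Benjamini, Häggström, Peres and Steif [3], who gave a multifractal analysis of exceptional times for long runs in a sequence of bits that is continually resampled. In our setting nothing is resampled, and the law of the process changes with the parameter. Exceptional sets of this kind go back to Orey and Taylor [17]. Maximizing over the speed is related to scanning a random walk over all window lengths, for which weak limit theorems are proved in [10, 18]. We borrow three tools: the mass transference principle [4], the packing dimension argument of [12], and the martingale method for Dvoretzky's covering problem [11, Chapter 11].

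We now describe the setting. Distances in $\mathbb R^d$ are measured in the maximum norm. A *cube* $B$ is a closed ball of positive radius in this norm, and $|B|$ is its side. Fix a cube $J$. Processes $(X_\theta(t))_{t\ge0}$, $\theta\in J$, form a *regenerative family* if
$$
X_\theta(t)=\xi_k(\theta,t-S_{k-1}),\qquad t\in[S_{k-1},S_k),\quad k\in\mathbb N,
$$
where $S_k=T_1+\dots+T_k$, the cycles $(T_k,\xi_k)$ are i.i.d., $T_1>0$ and $\alpha_T:=\mathbf ET_1<\infty$. Thus the regeneration epochs do not depend on $\theta$. Put
$$
\bar X_\theta(t)=\sup_{0\le r\le t}X_\theta(r),\qquad Y_k(\theta)=\sup_{S_{k-1}\le r<S_k}X_\theta(r).
$$
We assume that $Y_k(\theta)$ is finite, lower semicontinuous in $\theta$, and jointly measurable in $\theta$ and the $k$-th cycle. The probability space is complete. Write
$$
Y_k^-(B)=\inf_{\theta\in B}Y_k(\theta),\qquad Y_k^+(B)=\sup_{\theta\in B}Y_k(\theta),
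$$
and drop the index when $k=1$. The letters $c,C$ denote positive constants whose values may change.

**Definition 1.** Let $\beta>0$. A regenerative family satisfies condition $(\mathbb V_\beta)$ if there are $c,C$ such that, for all large $u$ and all cubes $B,B'\subset J$ with sides at most $cu^{-\beta}$,
$$
ce^{-u}\le \mathbf P(Y^-(B)>u)\le \mathbf P(Y^+(B)>u)\le Ce^{-u},\tag{2}
$$
$$
\mathbf P(Y^+(B)>u,\ Y^+(B')>u)\le C\exp\big(-u-cu^\beta\operatorname{dist}(B,B')\big).\tag{3}
$$
It satisfies $(\mathbb V_\beta^*)$ if, in addition, there is a continuous $\kappa:J\to(0,\infty)$ such that
$$
e^{u_n}\mathbf P(Y^\pm(B_n)>u_n)\to\alpha_T\kappa(\theta)\tag{4}
$$
whenever $u_n\to\infty$ and the cubes $B_n\subset J$ satisfy $u_n^\beta|B_n|\to0$ and $\operatorname{dist}(\theta,B_n)\to0$.

Informally, an exceedance of level $u$ survives a change of the parameter of order $u^{-\beta}$, and no more.

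We write $\dim_H$ and $\dim_P$ for the Hausdorff and packing dimensions, and $\mathcal H^s$ for the Hausdorff measure, so that $\mathcal H^0$ is counting measure; see [6]. Put
$$
\Delta(a)=d-\frac{a-1}{\beta}.
$$

**Definition 2.** A function $F$ on $J$ has the *$\beta$-spectrum* if its values lie in $[1,1+\beta d]$ and, for every $a$ in this interval and every cube $I\subset J$, the set $\{\theta\in I:F(\theta)=a\}$ is nonempty and has Hausdorff dimension $\Delta(a)$.

The first result describes the random function
$$
A(\theta)=\limsup_{t\to\infty}\frac{\bar X_\theta(t)-\log t}{L_2(t)}.
$$

**Theorem 1.** *Let a regenerative family satisfy $(\mathbb V_\beta)$.*

*(i) Almost surely,*
$$
\liminf_{t\to\infty}\frac{\bar X_\theta(t)-\log t}{L_3(t)}=-1\quad\text{for every }\theta\in J.
$$

*(ii) Almost surely, $A$ has the $\beta$-spectrum. It equals $1$ Lebesgue almost everywhere and $1+\beta d$ on a residual subset of $J$.*

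*(iii) For every nonrandom nonempty compact $K\subset J$,*
$$
\sup_{\theta\in K}A(\theta)=1+\beta\dim_PK\quad\text{a.s.}
$$

In particular, the law of the iterated logarithm holds simultaneously on $K$ if and only if $\dim_PK=0$. For general boundaries there is an exact test.

**Theorem 2.** *Assume $(\mathbb V_\beta)$. Let $u(t)$ be nondecreasing and tend to infinity, let $0\le s\le d$, and put*
$$
\mathcal E_u=\{\theta\in J:\bar X_\theta(t)>u(t)\text{ for arbitrarily large }t\}.
$$
*If*
$$
\int^\infty u(t)^{\beta(d-s)}e^{-u(t)}\,dt\tag{5}
$$
*converges, then $\mathcal H^s(\mathcal E_u)=0$ a.s. If it diverges, then a.s. $\mathcal H^s(\mathcal E_u\cap I)=\mathcal H^s(I)$ for every cube $I\subset J$.*

The last theorem identifies the terms of constant order in both laws. Define $D$ and $\Psi$ by
$$
\begin{aligned}
D(\theta)&=\limsup_{t\to\infty}\big(\bar X_\theta(t)-\log(\kappa(\theta)t)-L_2(t)\big),\\
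-\log\Psi(\theta)&=\liminf_{t\to\infty}\big(\bar X_\theta(t)-\log(\kappa(\theta)t)+L_3(t)\big).
\end{aligned}
$$

**Theorem 3.** *Assume $(\mathbb V_\beta^*)$. The following statements hold a.s.*

*(i) For every cube $I\subset J$ and every $x\ge-\log(\beta d)$,*
$$
\min_{\theta\in I}D(\theta)=-\log(\beta d),\qquad \dim_H\{\theta\in I:D(\theta)\le x\}=d-\frac{e^{-x}}{\beta}.
$$

*(ii) The function $\Psi$ has the $\beta$-spectrum.*

**Remark 1.** Theorem 3(ii) explains why the two laws behave differently. Exceptional parameters exist for the lower envelope too, but they shift it by at most $\log(1+\beta d)$. Division by $L_3(t)$ hides this shift.

Section 2 contains auxiliary results, including the estimates for reflected random walks on which the examples rest. The theorems are proved in Section 3 and applied to queuing systems in Section 4.

## 2 Preliminaries

We begin with two deterministic facts. Let $g$ be positive, continuous and nondecreasing near zero, with $g(0+)=0$ and $r^{-d}g(r)$ nonincreasing. Call a sequence of cubes $B_i\subset J$ with $|B_i|\to0$ *$g$-dense* if Lebesgue almost every $\theta\in J$ satisfies
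$$
\operatorname{dist}(\theta,B_i)\le2g(|B_i|)^{1/d}\quad\text{for infinitely many }i.
$$
Let $\mathcal H^g$ be the Hausdorff measure with gauge $g$.

**Lemma 1.** *If $(B_i)$ is $g$-dense, then $\mathcal H^g(I\cap\limsup B_i)=\mathcal H^g(I)$ for every cube $I\subset J$.*

This is the mass transference principle [4, Theorem 2], applied to the inscribed balls and the gauge $Cg(2r)$. It is stated there for all of $\mathbb R^d$. To reach that setting, tile the space by translates of $J$ and put a copy of $(B_i)_{i\ge j}$ in the $j$-th tile.

From now on, a negative upper bound on the dimension of a set means that the set is empty.

**Lemma 2.** *Let $F_n:J\to\mathbb R$ and $F=\limsup F_n$. Suppose that:*

*(a) $F\ge1$ on $J$;*

*(b) $\dim_H\{F>a\}\le\Delta(a)$ for all rational $a>1$;*

*(c) for all rational $a>1$ and $s$ with $0<s<\Delta(a)$, there are an $r^s$-dense sequence $(B_i)$ and integers $n_i\to\infty$ such that $F_{n_i}\ge a$ on $B_i$.*

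*Then $F$ has the $\beta$-spectrum and $F=1$ almost everywhere.*

*Proof.* By (a) and (b), $1\le F\le1+\beta d$ and $\{F>1\}$ is Lebesgue null. This settles the level $a=1$.

Let $1<a\le1+\beta d$ and $g(r)=r^{\Delta(a)}/\log(1/r)$. By (b), the set $\{F>a\}$ is a countable union of $\mathcal H^g$-null sets. Take rationals $a_j\in(1,a)$ increasing to $a$, and rationals $s_j\in(\Delta(a),\Delta(a_j))$. From the sequence given by (c) for $(a_j,s_j)$, select finitely many cubes with
$$
n_i\ge j,\qquad |B_i|\le1/j,\qquad |B_i|^{s_j}\le g(|B_i|),
$$
whose closed $2|B_i|^{s_j/d}$-neighbourhoods cover $J$ up to measure $2^{-j}$.

By the Borel–Cantelli lemma, all the selected cubes together form a $g$-dense sequence. On its upper limit we have $F\ge a$. Lemma 1 therefore gives $\mathcal H^g(I\cap\{F=a\})=\infty$, so this set is nonempty and has dimension at least $\Delta(a)$. The reverse inequality follows from (b) and $\{F=a\}\subset\{F>a_j\}$. ∎

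In Lemmas 3–5 we assume $(\mathbb V_\beta)$ and disregard finitely many initial indices where necessary. Fix positive $p_-,p_+,\delta$, with $\delta$ at most the constant $c$ of Definition 1, such that for large $u$
$$
p_-e^{-u}\le\mathbf P(Y^-(B)>u)\le\mathbf P(Y^+(B)>u)\le p_+e^{-u}\quad\text{if }|B|\le\delta u^{-\beta}.\tag{6}
$$
Let $\mathcal G(u)$ be the subdivision of $J$ into $\lceil |J|u^\beta/\delta\rceil^d$ equal cubes. Their side $h(u)$ satisfies $h(u)\le\delta u^{-\beta}$ and $h(u)\asymp u^{-\beta}$.

Put $Z_n=\max_{k\le n}Y_k$. If $u_k\uparrow\infty$ and $Y_k(\theta)\le u_k$ eventually, then also $Z_n(\theta)\le u_n$ eventually. Since $\mathbf P(Y^+(J)>u)\le Cu^{\beta d}e^{-u}$, the Borel–Cantelli lemma gives
$$
\sup_{\theta\in J}Z_n(\theta)\le\log n+(\beta d+2)L_2(n)\quad\text{for all large }n,\text{ a.s.}\tag{7}
$$
We shall also use the elementary bound
$$
\frac{1-q-q'+q''}{(1-q)(1-q')}\le\exp\frac{q''}{(1-p)^2},\qquad 0\le q,q'\le p<1,\quad q''\ge0.\tag{8}
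$$

**Lemma 3.** *(i) For large $u$ and every $\mathcal C\subset\mathcal G(u)$,*
$$
\mathbf P(Y^-(B)>u\text{ for some }B\in\mathcal C)\ge c\,e^{-u}\,\#\mathcal C .
$$

*Now let $u_k\to\infty$, $0\le s\le d$ and $\Sigma=\sum_ku_k^{\beta(d-s)}e^{-u_k}$.*

*(ii) If $\Sigma<\infty$, then $\mathcal H^s\{\theta:Y_k(\theta)>u_k\text{ infinitely often}\}=0$ a.s.*

*(iii) If $\Sigma=\infty$ and $s>0$, then a.s. the cubes $B\in\mathcal G(u_k)$ with $Y_k^-(B)>u_k$, listed in order of $k$, form an $r^s$-dense sequence.*

*Proof.* (i) Let $\nu$ count the cubes in question. By (6), $\mathbf E\nu\ge p_-e^{-u}\#\mathcal C$. The sum of $\exp(-cu^\beta\operatorname{dist}(B,B'))$ over $B'\in\mathcal G(u)$ is bounded, so (3) gives $\mathbf E\nu^2\le Ce^{-u}\#\mathcal C$. Now use $\mathbf P(\nu>0)\ge(\mathbf E\nu)^2/\mathbf E\nu^2$.

(ii) Sum $|B|^s$ over all $k$ and all $B\in\mathcal G(u_k)$ with $Y_k^+(B)>u_k$. This sum has expectation at most $C\Sigma$, so it is a.s. finite. The cubes in any tail of the sum cover the set in question.

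(iii) Fix $\theta$ and let $h=h(u_k)$. The cubes of $\mathcal G(u_k)$ within distance $2h^{s/d}$ of $\theta$ cover volume at least $h^s$, so there are at least $h^{s-d}$ of them. By (i) and the independence of the cycles, a.s. for infinitely many $k$ one of them has $Y_k^-(B)>u_k$. Fubini's theorem completes the proof. ∎

The next lemma deals with small values of the maximum. Put
$$
\Psi_n(\theta)=\frac{ne^{-Z_n(\theta)}}{L_2(n)},\qquad \Psi^\circ=\limsup_{n\to\infty}\Psi_n .
$$

**Lemma 4.** *For fixed $a$ and $s$, each of the following holds a.s.*

*(i) If $p_-a>1$, then $\dim_H\{\Psi^\circ>a\}\le\Delta(p_-a)$.*

*(ii) $\Psi^\circ\ge1/p_+$ everywhere on $J$.*

*(iii) If $p_+a>1$ and $0<s<\Delta(p_+a)$, there are an $r^s$-dense sequence $(B_i)$ and integers $n_i\to\infty$ such that $\Psi_{n_i}\ge a$ on $B_i$.*

*Proof.* For $a>0$ let $v(n)=\log(n/(aL_2(n)))$. Then $\Psi_n\ge a$ if and only if $Z_n\le v(n)$.

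STEP 1. Fix $\ell>1$ and put $n_j=\lfloor\ell^j\rfloor$ and $v_j=v(n_{j+1})\asymp j$. If $\Psi^\circ(\theta)>a$, then for infinitely many $j$ the point $\theta$ lies in a cube $B\in\mathcal G(v_j)$ with $Y_k^-(B)\le v_j$ for all $k\le n_j$. A given cube has this property with probability at most
$$
\exp(-p_-n_je^{-v_j})=j^{-p_-a/\ell+o(1)}.
$$
The expected sum of $|B|^s$ over all such cubes is at most $\sum_jj^{\beta(d-s)-p_-a/\ell+o(1)}$. This is finite for $s\ge0$ with $s>\Delta(p_-a/\ell)$. Arguing as in Lemma 3(ii) and letting $\ell\downarrow1$ proves (i).

STEP 2. Now put $n_j=\lfloor\exp(j\log^2j)\rfloor$ and $v_j=v(n_j)=j^{1+o(1)}$. Since $v_j-\log n_{j-1}\ge\frac12\log^2j$ eventually, (7) shows that a.s. $\sup_JZ_{n_{j-1}}\le v_j$ for large $j$.

Call a cube $B$ *$j$-low* if $Y_k^+(B)\le v_j$ for all $n_{j-1}<k\le n_j$. Almost surely, for large $j$, we have $\Psi_{n_j}\ge a$ on every $j$-low cube. These events are independent for different $j$, and
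$$
\mathbf P(B\text{ is }j\text{-low})\ge(1-p_+e^{-v_j})^{n_j}=j^{-p_+a+o(1)}\quad\text{if }|B|\le\delta v_j^{-\beta}.
$$
Suppose that $p_+a<1$. The probability that some $B\in\mathcal G(v_{2N})$ is $j$-low for no $j\in(N,2N]$ is at most
$$
N^{\beta d+o(1)}\exp\big(-N^{1-p_+a+o(1)}\big).
$$
This is summable in $N$, so a.s. $\Psi^\circ\ge a$ on $J$. Letting $a\uparrow1/p_+$ proves (ii).

STEP 3. Keep the notation of Step 2, with $a,s$ as in (iii). Fix $\theta$ and put $h_j=h(v_j)$. Among the cubes of $\mathcal G(v_j)$ within distance $2h_j^{s/d}$ of $\theta$, choose $j^{\beta(d-s)+o(1)}$ with mutual distances at least $h_j\log j$. For two of them, (3) gives
$$
n_j\mathbf P(Y^+(B)>v_j,\ Y^+(B')>v_j)\le Cj^{-c}\log j\to0 .
$$
By (8), for large $j$ the probability that both are $j$-low is at most twice the product of the individual probabilities. Hence the number $\nu_j$ of chosen $j$-low cubes satisfies $\mathbf E\nu_j^2\le\mathbf E\nu_j+2(\mathbf E\nu_j)^2$, and
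$$
\mathbf P(\nu_j>0)\ge\tfrac13\min(1,\mathbf E\nu_j)\ge\tfrac13\min\big(1,j^{\beta(d-s)-p_+a+o(1)}\big).
$$
The sum over $j$ diverges because $s<\Delta(p_+a)$. The second Borel–Cantelli lemma and Fubini's theorem give (iii). ∎

Put $D^\circ(\theta)=\limsup_n\big(Z_n(\theta)-\log n-L_2(n)\big)$.

**Lemma 5.** *For every $x\in\mathbb R$, a.s. $\dim_H\{D^\circ\le x\}\le d-p_-e^{-x}/\beta$.*

*Proof.* Take $y>x$ and $u_k=\log k+L_2(k)+y$. The set $\{D^\circ\le x\}$ is contained in the union of the sets
$$
K_m=\{\theta:Y_k(\theta)\le u_k\text{ for all }k\ge m\}.
$$
For large $m$, a given cube of $\mathcal G(u_n)$ meets $K_m$ with probability at most
$$
\exp\Big(-p_-\sum_{k=m}^ne^{-u_k}\Big)\le C_m(\log n)^{-p_-e^{-y}}.
$$
If $s\ge0$ and $s>d-p_-e^{-y}/\beta$, the expected sum of $|B|^s$ over the cubes meeting $K_m$ tends to zero as $n\to\infty$. By Fatou's lemma, $\mathcal H^s(K_m)=0$ a.s. Let $y\downarrow x$. ∎

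The last lemma is needed for the applications. Let $\chi,\chi_1,\chi_2,\dots$ be i.i.d. measurable random functions on $J$. Assume that they are lower semicontinuous, nondecreasing in each coordinate, and a.s. continuous at each fixed point. Let $\gamma:J\to(0,\infty)$ be continuous, and put $\lambda=\gamma\chi$ and $\lambda_i=\gamma\chi_i$. Suppose that, for some $\varepsilon\in(0,1/2]$ and $C_0\ge1$,
$$
\mathbf Ee^{\lambda(\theta)}=1,\qquad\mathbf P(\lambda(\theta)=0)<1,\qquad\mathbf Ee^{(1+\varepsilon)\lambda(\theta)}\le C_0,\qquad\theta\in J.\tag{9}
$$
Define
$$
W_0=0,\quad W_n=(W_{n-1}+\chi_n)^+,\quad V_n=\gamma W_n,\quad\Lambda_n=\sum_{i=1}^n\lambda_i,\quad M=\sup_{n\ge0}\Lambda_n .
$$
Then $V_n=\max_{0\le i\le n}(\Lambda_n-\Lambda_i)$.

Let $\theta^+$ be the vertex of $J$ with the largest coordinates, and let $T=\min\{n\ge1:\Lambda_n(\theta^+)\le0\}$. By monotonicity, $W_T\equiv0$ on $J$. All moments of $T$ are finite, because
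$$
\mathbf P(T>n)\le\big(\mathbf Ee^{\lambda(\theta^+)/2}\big)^n\quad\text{and}\quad\mathbf Ee^{\lambda(\theta^+)/2}<1.
$$
Thus $X_\theta(t)=V_{\lfloor t\rfloor}(\theta)$ is a regenerative family with $Y=\max_{n<T}V_n$. Its decorrelation is controlled by the squared Hellinger distance
$$
H(\theta,\theta')=\tfrac12\mathbf E\big(e^{\lambda(\theta)/2}-e^{\lambda(\theta')/2}\big)^2=1-\mathbf Ee^{(\lambda(\theta)+\lambda(\theta'))/2}.
$$
If $\chi(\theta)$ is nonarithmetic, the Cramér–Lundberg theorem [2, Chapter XIII, §5] says that $e^y\mathbf P(M(\theta)>y)$ has a limit $C_\theta>0$ as $y\to\infty$. In that case set
$$
\kappa(\theta)=C_\theta\,\mathbf E\big(1-e^{M(\theta)+\lambda(\theta)}\big)^+,\tag{10}
$$
where $M$ and $\lambda$ are independent.

**Lemma 6.** *Under these assumptions, (i) and (ii) hold uniformly in $\theta,\theta'\in J$ and $u\ge1$.*

*(i) $ce^{-u}\le\mathbf P(Y(\theta)>u)\le Ce^{-u}$.*

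*(ii) $\mathbf P(Y(\theta)>u,\ Y(\theta')>u)\le C\exp\big(-u-cuH(\theta,\theta')\big)$.*

*(iii) If $\chi(\theta)$ is nonarithmetic for every $\theta\in J$, then $\kappa$ is positive and continuous, and $e^{u_n}\mathbf P(Y(\theta_n)>u_n)\to\alpha_T\kappa(\theta)$ whenever $\theta_n\to\theta$ and $u_n\to\infty$.*

For one queue with its own busy cycles, (iii) is Iglehart's theorem [9].

*Proof.* STEP 1. We omit the argument $\theta$. Let $(\mathcal F_n)$ be the natural filtration of the input, and let $\mathbf P_\theta$ have density $e^{\Lambda_n}$ on $\mathcal F_n$. By (9) and uniform integrability, the positive functions $\mathbf E_\theta\lambda_1$ and $\mathbf E(1-e^\lambda)^+$ are continuous in $\theta$, hence bounded away from zero. Also $\mathbf E_\theta\lambda_1^2\le C$.

Put $\tau_u=\min\{n:\Lambda_n>u\}$. Lorden's inequality [14] bounds the mean overshoot by $\mathbf E_\theta(\lambda_1^+)^2/\mathbf E_\theta\lambda_1$. Together with Wald's identity, it gives
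$$
\mathbf E_\theta(\Lambda_{\tau_u}-u)\le C,\qquad\mathbf E_\theta\tau_u\le C(1+u),\qquad u\ge0.\tag{11}
$$
For $\mathcal A\in\mathcal F_{\tau_u}$ we have
$$
\mathbf P(\mathcal A,\ \tau_u<\infty)=\mathbf E_\theta[e^{-\Lambda_{\tau_u}};\mathcal A]\le e^{-u}\mathbf P_\theta(\mathcal A).\tag{12}
$$
If $Y>u$, then the walk restarted at some time $i<T$ exceeds $u$. Since $\{T>i\}\in\mathcal F_i$, summing (12) over $i\ge0$ gives $\mathbf P(Y>u)\le\alpha_Te^{-u}$.

For the lower bound, let $\sigma=\min\{n\ge1:\Lambda_n\le0\}$, so that $\sigma\le T$. Then
$$
\mathbf P_\theta(\sigma=\infty)=\mathbf E(1-e^{\Lambda_\sigma})\ge\mathbf E(1-e^\lambda)^+\ge c.
$$
By (11) and (12), for $L>0$,
$$
\mathbf P(Y>u)\ge\mathbf P(\tau_u<\sigma)\ge e^{-u-L}\,\mathbf P_\theta(\sigma=\infty,\ \Lambda_{\tau_u}\le u+L)\ge e^{-u-L}(c-C/L).
$$
A large fixed $L$ gives (i).

STEP 2. Primes refer to $\theta'$. The function $f(b)=\mathbf Ee^{b(\lambda+\lambda')}$ is convex, with $f(1/2)=1-H$ and $f((1+\varepsilon)/2)\le C_0$. Consequently,
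$$
f(b)\le1\quad\text{for }b=\tfrac12(1+\varepsilon H/C_0)\in[\tfrac12,\tfrac34].
$$
Put $\Pi_n=e^{b(V_n+V_n')}$. Distinguishing whether one of $V_n,V_n'$ vanishes, we get
$$
\Pi_n\le\Pi_{n-1}e^{b(\lambda_n+\lambda_n')}+e^{bV_n}+e^{bV_n'}.
$$
Let $\tau=\min\{n:\max(V_n,V_n')>u\}$. Optional stopping and Fatou's lemma yield
$$
\mathbf E[\Pi_\tau;\tau<T]\le1+\mathbf E\big[T(e^{3Y/4}+e^{3Y'/4})\big]\le C.
$$
The last bound follows from (i) and Hölder's inequality with exponents $5$ and $5/4$.

Suppose that $Y>u$ and $Y'>u$. Then $\tau<T$, and by symmetry it is enough to consider the case $V_\tau>u$. One of two things must happen.

The first is that $V_\tau'+\sup_{n\ge\tau}(\Lambda_n'-\Lambda_\tau')>u$. By (12), its probability given $\mathcal F_\tau$ is at most
$$
\min(1,e^{V_\tau'-u})\le e^{b(V_\tau'-u)}\le\Pi_\tau e^{-2bu}.
$$
The second is that $\Lambda'$, restarted at some time $i$ with $\tau<i<T$, exceeds $u$. By (12), (i) and the Cauchy–Schwarz inequality, this has probability at most $e^{-u}\mathbf E[T;\tau<T]\le Ce^{-3u/2}$.

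Since $2b\le3/2$, the total is at most $Ce^{-2bu}$. This proves (ii).

STEP 3. Put $\bar F_\theta(y)=\mathbf P(M(\theta)>y)$ and $G_\theta(y)=e^y\bar F_\theta(y)$. By (12), $0\le G_\theta\le1$ on $\mathbb R$. We first show that
$$
\sup_{y\ge u_n}|G_{\theta_n}(y)-C_\theta|\to0.\tag{13}
$$
Since $\Lambda_k(\theta^+)\to-\infty$, all the suprema $M(\cdot)$ are attained within one a.s. finite range of indices. Hence $M(\theta_n)\to M(\theta)$ a.s., and for fixed $L>1$
$$
\limsup_{n\to\infty}\sup_{L\le y\le2L}|G_{\theta_n}(y)-C_\theta|\le\sup_{y\ge L-1}|G_\theta(y)-C_\theta|.
$$
For $y\ge2L$, the strong Markov property and the change of measure, both applied at the parameter $\theta_n$, give
$$
G_{\theta_n}(y)=\mathbf E_{\theta_n}G_{\theta_n}(y-\Lambda_{\tau_{y-2L}}).
$$
By (11), the argument on the right lies in $[L,2L]$ except with probability at most $C/L$. Letting $n\to\infty$ and then $L\to\infty$ proves (13).

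Again omit the parameter. Let $R_j=V_j-V_{j-1}-\lambda_j\ge0$, and now put $\tau=\min\{j:V_j>u\}$. Since $R_j>0$ only if $V_j=0$,
$$
\bar F(u-V_j)-\bar F(u-V_{j-1}-\lambda_j)=\bar F(u)-\bar F(u+R_j).
$$
Moreover, $\bar F(y)=\mathbf E\bar F(y-\lambda)$ for $y\ge0$. Sum the last display over $1\le j\le\tau\wedge T$ and take expectations. The left side becomes $\mathbf E\bar F(u-V_{\tau\wedge T})-\bar F(u)$, and therefore
$$
(1-\bar F(u))\,e^u\mathbf P(Y>u)=\mathbf E\sum_{j=1}^{\tau\wedge T}\big(G(u)-e^{-R_j}G(u+R_j)\big).
$$
Apply this at $(\theta_n,u_n)$. The summands lie in $[0,1]$, and a.s. $\tau>T$ for large $n$. By (13) and dominated convergence,
$$
e^{u_n}\mathbf P(Y(\theta_n)>u_n)\to C_\theta\,\mathbf E\sum_{j=1}^T\big(1-e^{V_{j-1}(\theta)+\lambda_j(\theta)}\big)^+=\alpha_T\kappa(\theta).
$$
The equality follows from the renewal reward theorem, since $V_j(\theta)$ converges in law to $M(\theta)$. Positivity of $\kappa$ follows from (i). Continuity follows by choosing $u_n$ so large that the left side is within $1/n$ of $\alpha_T\kappa(\theta_n)$. ∎

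## 3 Proofs of Theorems 1, 2 and 3

Let $N(t)=\max\{k:S_k\le t\}$. This process takes every nonnegative integer value and does not depend on $\theta$. On a single event of probability one,
$$
Z_{N(t)}(\theta)\le\bar X_\theta(t)\le Z_{N(t)+1}(\theta)\ \text{ for all }\theta,\qquad\log N(t)=\log(t/\alpha_T)+o(1).\tag{14}
$$
Thus, simultaneously for all $\theta$, the upper and lower limits in Theorems 1 and 3 can be computed with $Z_n(\theta)$ and $\alpha_Tn$ in place of $\bar X_\theta(t)$ and $t$.

*Proof of Theorem 1.* (i) By Lemma 4(i) and (ii), a.s.
$$
1/p_+\le\Psi^\circ(\theta)\le(1+\beta d)/p_-\quad\text{for all }\theta\in J.
$$
Hence $\liminf_n(Z_n(\theta)-\log n+L_3(n))$ is finite for every $\theta$. Dividing by $L_3(n)$ gives the claim.

(ii) We apply Lemma 2 to $F_n=(Z_n-\log n)/L_2(n)$. For sufficiently negative $x$, Lemma 5 shows that $D^\circ>x$ everywhere, which gives (a). Conditions (b) and (c) follow from Lemma 3 with $u_k=\log k+aL_2(k)$, because then $\Sigma<\infty$ exactly when $s>\Delta(a)$.

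For $a<1+\beta d$ and any $m$, the set $\bigcup_{n\ge m}\{F_n>a\}$ is open in $J$. It contains the dense set $\{A=1+\beta d\}$. Intersecting over $m$ and rational $a$ shows that the latter set is residual.

(iii) Let $s>\dim_PK$. Then $K$ is a countable union of sets, each meeting $O(u^{\beta s})$ cubes of $\mathcal G(u)$. For $a>1+\beta s$ and $u_k=\log k+aL_2(k)$ we have $\sum_ku_k^{\beta s}e^{-u_k}<\infty$. By (6) and the Borel–Cantelli lemma, a.s. $A\le a$ on $K$. This proves the upper bound.

If $\dim_PK=0$, the lower bound follows from (ii). Otherwise let $0<s<\dim_PK$ and argue as in [12]. Remove from $K$ all open sets $O$ with $\dim_P(K\cap O)\le s$. By countable stability of packing dimension, the remainder $K^*$ is nonempty and compact, and $\dim_P(K^*\cap O)>s$ for every open $O$ meeting $K^*$.

Fix such an $O$. The upper box dimension of $K^*\cap O$ exceeds $s$, so for some arbitrarily large $w$ this set meets at least $w^{\beta s}$ cubes of $\mathcal G(w)$. It then meets at least $3^{-d}w^{\beta s}$ cubes of $\mathcal G(u)$ for every $u\ge w$. Put $u_k=\log k+(1+\beta s)L_2(k)$. For these $w$, Lemma 3(i) gives
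$$
\sum_{w\le\log k\le2w}\mathbf P(Y_k>u_k\text{ somewhere on }K^*\cap O)\ge cw^{\beta s}\sum_{w\le\log k\le2w}e^{-u_k}\ge c.
$$
So these independent events occur infinitely often a.s. Letting $O$ run through a countable base, we see that a.s. every set $K^*\cap\bigcup_{k\ge m}\{Y_k>u_k\}$ is open and dense in $K^*$. Baire's theorem provides a point of $K^*$ with $A\ge1+\beta s$. ∎

*Proof of Theorem 2.* Almost surely, $\alpha_Tk/2\le S_{k-1}<S_k\le2\alpha_Tk$ for large $k$. Together with (14), this gives
$$
\{\theta:Y_k(\theta)>u(2\alpha_Tk)\text{ i.o.}\}\subset\mathcal E_u\subset\{\theta:Y_k(\theta)>u(\alpha_Tk/2)\text{ i.o.}\},
$$
where i.o. means for infinitely many $k$. The integrand of (5) is eventually nonincreasing. Hence, for both $u_k=u(2\alpha_Tk)$ and $u_k=u(\alpha_Tk/2)$, the series $\Sigma$ converges if and only if (5) does.

The convergent case is now Lemma 3(ii). The divergent case with $s>0$ follows from Lemmas 3(iii) and 1.

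For the divergent case with $s=0$, take $u_k=u(2\alpha_Tk)$ and apply Lemma 3(i) to the grid cubes contained in a given cube with rational vertices. By the second Borel–Cantelli lemma, a.s. all the open sets $\bigcup_{k\ge m}\{Y_k>u_k\}$ are dense in $J$. By Baire's theorem $\mathcal E_u$ is dense, so it has infinitely many points in each cube. ∎

*Proof of Theorem 3.* Subtract $\log(\alpha_T\kappa(\theta))$ from $X_\theta$. Since $\kappa$ is positive and continuous, the new family satisfies $(\mathbb V_\beta^*)$ with $\kappa\equiv1/\alpha_T$, and it has the same functions $D$ and $\Psi$. By (14), we now have $D=D^\circ$ and $\Psi=\Psi^\circ$.

By (4) and compactness of $J$, the constants $p_\pm$ in (6) can be taken arbitrarily close to $1$ by decreasing $\delta$. Thus Lemma 4 verifies the hypotheses of Lemma 2 for $(\Psi_n)$, which proves (ii). Likewise, Lemma 5 gives
$$
\dim_H\{D\le x\}\le d-e^{-x}/\beta
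$$
for all rational $x$, and hence for all real $x$. In particular, $D\ge-\log(\beta d)$ everywhere.

It remains to construct parameters with small $D$. Fix a cube $I\subset J$ and $x\ge-\log(\beta d)$, and put
$$
s=d-\frac{e^{-x}}\beta,\qquad\pi_k=\frac{e^{-x}-2/L_2(k)}{k\log k}.
$$
Since $p_+$ can be arbitrarily close to $1$, there are levels $u_k=\log k+L_2(k)+x+o(1)$ such that, for large $k$,
$$
q_k(\theta):=\mathbf P(Y(\theta)>u_k)\le\pi_k\quad\text{for all }\theta\in J.
$$
The sets $K_m=\{\theta\in I:Y_k(\theta)\le u_k\text{ for all }k\ge m\}$ are compact, and $D\le x$ on each of them. For large $m$, define measures on $I$ by
$$
\mu_{m,n}(d\theta)=f_{m,n}(\theta)\,d\theta,\qquad f_{m,n}(\theta)=\prod_{k=m}^n\frac{\mathbf 1\{Y_k(\theta)\le u_k\}}{1-q_k(\theta)}.
$$
By (8),
$$
\mathbf E\big[f_{m,n}(\theta)f_{m,n}(\theta')\big]\le\Phi_m(\theta,\theta'):=\exp\sum_{k\ge m}\frac{\mathbf P(Y(\theta)>u_k,\ Y(\theta')>u_k)}{(1-\pi_k)^2}.
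$$

Let $h=|\theta-\theta'|>0$ be small. Since $\sum\pi_k^2<\infty$, the terms with $\log k\le h^{-1/\beta}$ contribute at most
$$
\sum_{\log k\le h^{-1/\beta}}\pi_k+C\le(d-s)\log(1/h)-2\log\log(1/h)+C.
$$
By (3), with cubes shrinking to $\theta$ and $\theta'$, the other terms contribute at most
$$
C\sum_{\log k>h^{-1/\beta}}\frac{\exp(-ch(\log k)^\beta)}{k\log k}\le C.
$$
For $h$ bounded away from zero, (3) bounds the entire series. Therefore, uniformly in large $m$,
$$
\Phi_m(\theta,\theta')\le Ch^{s-d}\log^{-2}(2+1/h).\tag{15}
$$
Also, $\Phi_m\downarrow1$ off the diagonal as $m\to\infty$.

The right side of (15) is integrable over $I\times I$, even after multiplication by $h^{-s}$. Hence $(\mu_{m,n}(I))_{n\ge m}$ is an $L^2$-bounded martingale. Its limit has mean $|I|^d$ and second moment at most $\iint\Phi_m$, which tends to $|I|^{2d}$ as $m\to\infty$. So the limit is positive with probability tending to one.

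The energies $\iint|\theta-\theta'|^{-s}\,d\mu_{m,n}\,d\mu_{m,n}$ have bounded expectations. By Fatou's lemma, they are a.s. bounded along a random subsequence of $n$. A weak limit point of the measures along this subsequence is carried by $K_m$, has finite $s$-energy, and has total mass equal to the martingale limit. When this mass is positive, $K_m$ is nonempty and $\dim_HK_m\ge s$.

Letting $m\to\infty$, we find that a.s. $I\cap\{D\le x\}$ is nonempty and has dimension at least $s$. Apply this to all cubes with rational vertices, to $x=-\log(\beta d)$, and to all larger rational $x$. Monotonicity in $I$ and $x$ completes the proof of (i). ∎

## 4 Applications

In the first two examples we use the notation of Lemma 6 and put $\bar W_n(\theta)=\max_{i\le n}W_i(\theta)$.

**Example 1** (Queuing system $GI/G/1$ run at all speeds). Let $(\eta_i,\zeta_i)$ be independent copies of a vector $(\eta,\zeta)\in[0,\infty)^d\times[0,\infty)$. The coordinates of $\eta_i$ are the amounts of $d$ kinds of work brought by a customer, and $\zeta_i$ is the time until the next arrival. The server handles the $j$-th kind at speed $1/\theta_j$. The waiting times $W_n(\theta)$ then have increments
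$$
\chi_i(\theta)=\langle\theta,\eta_i\rangle-\zeta_i .
$$
If $d=1$ and $\mathbf E\eta=\mathbf E\zeta=1$, then $\theta$ is the traffic intensity.

Assume that no nontrivial linear combination of the $d+1$ coordinates of $(\eta,\zeta)$ vanishes a.s. Let $J\subset(0,\infty)^d$, and suppose that for every $\theta\in J$ there are $\gamma'>\gamma(\theta)>0$ with
$$
\mathbf Ee^{\gamma(\theta)\chi(\theta)}=1,\qquad\mathbf Ee^{\gamma'\langle\theta,\eta\rangle}<\infty.\tag{16}
$$

**Corollary 1.** *Under these assumptions, the family $\gamma(\theta)W_{\lfloor t\rfloor}(\theta)$ satisfies $(\mathbb V_{1/2})$. In particular, a.s.*
$$
\liminf_{n\to\infty}\frac{\gamma(\theta)\bar W_n(\theta)-\log n}{L_3(n)}=-1\quad\text{for all }\theta\in J,
$$
*while the function*
$$
\theta\mapsto\limsup_{n\to\infty}\frac{\gamma(\theta)\bar W_n(\theta)-\log n}{L_2(n)}
$$
*has range $[1,1+d/2]$ and takes the value $a$ on a set of Hausdorff dimension $d+2-2a$. If $\chi(\theta)$ is nonarithmetic for every $\theta\in J$, then $(\mathbb V^*_{1/2})$ holds with $\kappa$ given by (10).*

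*Proof.* By (16), the moment generating function of $(\eta,-\zeta)$ is finite near each point $(\gamma(\theta)\theta,\gamma(\theta))$. The root $\gamma(\theta)$ is unique, and $\mathbf E\chi e^{\gamma\chi}>0$, so $\gamma$ is smooth by the implicit function theorem. Compactness of $J$ then gives (9) and $\mathbf E_\theta(|\eta_1|+\zeta_1)^2\le C$. We establish three estimates.

*First,*
$$
H(\theta,\theta')\ge c|\theta-\theta'|^2.\tag{17}
$$
Otherwise, take pairs along which the ratio tends to zero, and pass to a subsequence along which both points and the direction $e$ of their difference converge. By Fatou's lemma, either $\lambda(\theta)=\lambda(\theta')$ a.s. for some $\theta\ne\theta'$, or
$$
\partial_e\lambda(\theta)=\partial_e\gamma(\theta)\,(\langle\theta,\eta\rangle-\zeta)+\gamma(\theta)\langle e,\eta\rangle=0\quad\text{a.s.}
$$
for some $\theta$. In either case, comparing first the coefficients of $\zeta$ and then those of $\eta$ gives a contradiction.

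*Second,* for a cube $B\subset J$ of side $h$,
$$
Y^+(B)\le(1+Ch^2)\max\{Y(\vartheta):\vartheta\text{ is a vertex of }B\}.\tag{18}
$$
Indeed, $Y/\gamma=\max_{n<T}W_n$ is nonnegative and convex. Write $\theta\in B$ as a convex combination $\sum w_i\vartheta_i$ of the vertices. Then
$$
Y(\theta)\le\max_iY(\vartheta_i)\cdot\gamma(\theta)\sum_i\frac{w_i}{\gamma(\vartheta_i)}.
$$
The linear terms cancel in the Taylor expansion of $1/\gamma$ at $\theta$, and (18) follows.

*Third,* for $\vartheta\in B$, $u\ge1$, $h\le u^{-1/2}$ and $z>0$,
$$
\mathbf P\big(Y(\vartheta)>u,\ Y^-(B)\le u-z\big)\le Cz^{-1}h\sqrt u\,e^{-u}.\tag{19}
$$
To prove this, let $\tau$ be the first passage time of $\Lambda_n(\vartheta)$ above $u$, and let $\Omega=\sup_{\theta\in B}|\Lambda_\tau(\theta)-\Lambda_\tau(\vartheta)|$. On the event in (19), the walk restarted at some $i<T$ passes $u$ before time $T$. Its increment up to this passage, evaluated at any $\theta$, is at most $Y(\theta)$. So the restarted walk has $\Omega\ge z$. Summing (12) over $i$ bounds the probability in (19) by $\alpha_Te^{-u}\mathbf P_\vartheta(\Omega\ge z)$.

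By Taylor's formula,
$$
\Omega\le Ch\,|\nabla\Lambda_\tau(\vartheta)|+Ch^2\sum_{j\le\tau}(|\eta_j|+\zeta_j).
$$
Differentiating $\mathbf Ee^{\lambda(\theta)}=1$ gives $\mathbf E_\vartheta\nabla\lambda_1(\vartheta)=0$. Thus $\nabla\Lambda_n(\vartheta)$ is a centered random walk under $\mathbf P_\vartheta$, which is the reason for the exponent $1/2$. Wald's first and second identities and (11) yield
$$
\mathbf E_\vartheta\Omega\le C(h\sqrt u+h^2u)\le Ch\sqrt u,
$$
and (19) follows from Markov's inequality.

Now let $h\le c_1u^{-1/2}$. By (18), $Y^+(B)>u$ forces $Y>u-C$ at a vertex. Lemma 6(i) gives the upper bound in (2). Lemma 6(ii), together with (17) and $y^2\ge y-1$, gives (3). For small $c_1$, the lower bound in (2) follows from Lemma 6(i) and from (19) at level $u+1$ with $z=1$. This proves $(\mathbb V_{1/2})$.

Finally, let $u_n\to\infty$, $|B_n|\sqrt{u_n}\to0$, $\vartheta_n\in B_n$ and $z>0$. By (19),
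$$
\mathbf P(Y^-(B_n)>u_n)\ge\mathbf P(Y(\vartheta_n)>u_n+z)-o(e^{-u_n}).
$$
By (18), and by (19) at each vertex with level $u_n-z$,
$$
\mathbf P(Y^+(B_n)>u_n)\le\mathbf P(Y(\vartheta_n)>u_n-2z)+o(e^{-u_n}).
$$
In the nonarithmetic case, Lemma 6(iii) and $z\downarrow0$ give (4). ∎

**Remark 2.** For the $M/M/1$ system, take $\eta$ and $\zeta$ independent and standard exponential, and $\theta=\rho\in(0,1)$. Then $\gamma=(1-\rho)/\rho$ and $C_\rho=\rho$, and (10) gives $\kappa=\rho(1-\rho)^2$. By Theorem 3,
$$
\min_{0<\rho<1}\ \limsup_{n\to\infty}\Big(\frac{1-\rho}{\rho}\,\bar W_n(\rho)-\log\big(\rho(1-\rho)^2\,n\log n\big)\Big)=\log2\quad\text{a.s.}
$$
With the appropriate $\gamma$ and $\kappa$, the same constant $\log2$ arises for every nonarithmetic system in Corollary 1 with $d=1$.

**Example 2** (Queuing system $GI/G/1$ with thinned arrivals). Let $d=1$ and $J\subset(0,1)$, and keep the speed equal to one. Give the customers i.i.d. marks $U_i$, uniform on $(0,1)$ and independent of the input, and admit those with $U_i<\theta$. The workload $W_n(\theta)$ seen at arrival epochs has increments
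$$
\chi_i(\theta)=\eta_i\mathbf 1\{U_i<\theta\}-\zeta_i .
$$
Assume that $\mathbf P(\eta>\zeta)>0$, and that for every $\theta\in J$ there are $\gamma'>\gamma(\theta)>0$ with $\mathbf Ee^{\gamma(\theta)\chi(\theta)}=1$ and $\mathbf Ee^{\gamma'\eta}<\infty$.

**Corollary 2.** *Under these assumptions, the family $\gamma(\theta)W_{\lfloor t\rfloor}(\theta)$ satisfies $(\mathbb V_1)$. Thus, a.s., the triple logarithm law holds for every $\theta\in J$, while the iterated logarithm constant has range $[1,2]$ and equals $a$ on a set of Hausdorff dimension $2-a$. If $\chi(\theta)$ is nonarithmetic for every $\theta\in J$, then $(\mathbb V_1^*)$ holds with $\kappa$ given by (10).*

*Proof.* As before, $\gamma$ is smooth and (9) holds. Since $Y/\gamma$ is nondecreasing, for $B=[\theta,\theta+h]$ we have
$$
(1-Ch)Y(\theta)\le Y^-(B)\le Y^+(B)\le(1+Ch)Y(\theta+h).
$$
Let $\theta<\theta'$. On the event $\{\theta\le U_1<\theta',\ \eta_1>\zeta_1\}$ we have $\lambda_1(\theta)\le0$ and $\lambda_1(\theta')\ge c(\eta_1-\zeta_1)$. Hence $H(\theta,\theta')\ge c|\theta-\theta'|$. Relations (2), (3) and (4) with $\beta=1$ now follow from parts (i), (ii) and (iii) of Lemma 6, respectively. ∎

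**Example 3** (Queuing system $M/M/m$). Let potential customers arrive in a Poisson process of rate $m\mu$ with i.i.d. uniform marks, and admit those whose mark is less than $\rho\in(0,1)$. Take $m$ further independent Poisson clocks of rate $\mu$. A ring of the $j$-th clock removes one customer if at least $j$ are present. The number of customers $Q_\rho(t)$, started from zero, is an $M/M/m$ process with traffic intensity $\rho$. Let $\bar Q_\rho(t)$ be its running maximum.

Define $Q_\rho'$ in the same way, except that every ring removes a customer whenever one is present. Induction over the jumps gives
$$
Q_\rho'\le Q_\rho\le Q_\rho'+m-1.
$$
At the epochs of the merged Poisson process, $Q_\rho'$ is the sequence of Example 2, with $(\eta,\zeta)$ equal to $(1,0)$ or $(0,1)$ with probability $1/2$ each. Here $\gamma(\rho)=\log(1/\rho)$. The number of epochs up to time $t$ does not depend on $\rho$ and is a.s. asymptotic to $2m\mu t$. Applying Corollary 2 on compact intervals that exhaust $(0,1)$ gives the simultaneous version of Corollary 2 in [15].

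**Corollary 3.** *For the $M/M/m$ systems coupled in this way, $1\le m<\infty$, a.s.*
$$
\liminf_{t\to\infty}\frac{\bar Q_\rho(t)\log(1/\rho)-\log t}{L_3(t)}=-1\quad\text{for all }\rho\in(0,1),
$$
*while the function*
$$
\rho\mapsto\limsup_{t\to\infty}\frac{\bar Q_\rho(t)\log(1/\rho)-\log t}{L_2(t)}
$$
*has range $[1,2]$ and takes each value $a$ on a dense set of Hausdorff dimension $2-a$.*
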